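\documentclass[final,leqno,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\vb}{\mathbf{b}}\newcommand{\vd}{\mathbf{d}}\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}\newcommand{\vg}{\mathbf{g}}\newcommand{\vh}{\mathbf{h}}
\newcommand{\vp}{\mathbf{p}}\newcommand{\vr}{\mathbf{r}}\newcommand{\vv}{\mathbf{v}}
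\newcommand{\vw}{\mathbf{w}}\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vchi}{\boldsymbol\chi}\newcommand{\vxi}{\boldsymbol\xi}
\newcommand{\vom}{\boldsymbol\omega}\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bPhi}{\boldsymbol\Phi}\newcommand{\bGam}{\boldsymbol\Gamma}
\newcommand{\hS}{\widehat{\bS}}\newcommand{\tS}{\widetilde{\bS}}
\newcommand{\hA}{\widehat{\bA}}\newcommand{\eps}{\varepsilon}
\newcommand{\rms}[1]{[\![#1]\!]}

\newtheorem{mydef}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\title{The time-parallel complexity of matrix-free weak-constraint 4D-Var}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The model integrations in weak-constraint four-dimensional variational data assimilation can be run in parallel in time, but it has not been known how much can be gained in this way. We determine the worst-case cost of the linearised problem for algorithms that access the model only through tangent linear and adjoint products. We count only these products, and require bounds that are independent of the state dimension. Consider $N$ subwindows, arbitrary observations, and a model that is non-expansive in the norms defined by the background and model error covariances. Per digit of accuracy, the optimal number of products is then of order $N^{3/2}$, and the optimal number of parallel rounds is of order $N$. Each optimum is attained by a member of a new family of preconditioners, and a randomised multilevel method attains both at once up to a factor $N^{o(1)}$. The lower bounds hold for all adaptive randomised algorithms. The best time per digit on $P$ processors is therefore $N^{o(1)}(N+N^{3/2}/P)$, and the largest speed-up is $N^{1/2+o(1)}$. We prove corresponding results for growing models and weak observations in terms of three time scales. Here the lower bounds require a sufficiently long window and a fixed separation between the shortest and longest scales.
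\end{abstract}

\section{Introduction}

Weak-constraint four-dimensional variational data assimilation (4D-Var) estimates the trajectory of a dynamical system from a prior state, an imperfect model and a set of observations \cite{Tremolet}. For a window divided into $N$ subwindows, each inner loop of the incremental method minimises
\begin{equation}\label{eq:J}
J(\vx)=\|\vx_0-\vb_0\|^2_{\bB^{-1}}+\sum_{i=1}^N\|\vx_i-\bM_i\vx_{i-1}-\vb_i\|^2_{\bQ_i^{-1}}+\sum_{i=0}^N\|\bH_i\vx_i-\vd_i\|^2_{\bR_i^{-1}}
\end{equation}
over increments $\vx_0,\dots,\vx_N\in\mathbb R^s$. Here $\bM_i$ and $\bH_i$ are the linearised model and observation operators, and $\bB$, $\bQ_i$, $\bR_i$ are the background, model and observation error covariance matrices. In large applications $\bM_i$ is never assembled. It is available through the tangent linear and adjoint codes, and model integrations typically dominate the cost \cite{fdvar}.

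The $N$ model products in the gradient of \eqref{eq:J} can be computed concurrently. Fisher and G\"urol \cite{FG} proposed a saddle point formulation to exploit this, and preconditioners that preserve the parallelism have been sought since then. The model has been replaced by zero or the identity \cite{FG,GGST} or by a fixed matrix \cite{PT}, and its propagator has been given a randomised low-rank approximation \cite{DLSL}. Tabeart and Pearson \cite{TP} retain the true model but cut it after every $k$th subwindow. In their experiments larger $k$ generally saves iterations, but the total number of model products does not always fall, and each iteration becomes more serial. Efficient time-parallel preconditioning of the state formulation is described as an open question in \cite{DLSL}. Behind this lies a question that concerns no particular preconditioner: how many model products does \eqref{eq:J} require, and how many of them must be performed one after another?

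In this paper we answer that question in the worst case, for bounds that do not depend on $s$. Consider non-expansive models, as in the eigenvalue bound of \cite{TP}, with norms now weighted by $\bB$ and $\bQ_i$. Condition number estimates for the standard formulations guarantee one digit of accuracy after order $N^2$ products at best. We show that order $N^{3/2}$ products are necessary and sufficient, and that order $N$ parallel rounds are necessary and sufficient. We then show that the two limits can be reached simultaneously, up to a factor $N^{o(1)}$. Thus about $\sqrt N$ processors can be used almost without loss, and further processors bring essentially no benefit. Our general theorem also allows growing perturbations, and identifies the time scales that govern the cost. To our knowledge these are the first matching complexity bounds for matrix-free weak-constraint 4D-Var. Parallel Kalman smoothers of logarithmic depth \cite{SG} operate on assembled matrices and lie outside this setting.

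We build on several known ideas. Our single-window preconditioner is related to the matching strategy of Pearson and Wathen \cite{PW}, and its square-root gain is of the kind known for symmetric successive over-relaxation \cite{Axelsson}. Windows are combined by Schwarz techniques \cite{Nepom,TW}, which have been applied in time to optimal control in \cite{NSAZ}. On each level of the multilevel method we use the fact that accelerated variance reduction tolerates mini-batches of square-root size \cite{AZ}. The lower bounds use the random rotation argument of \cite{Chewi,DEM,Shamir}, and a chain whose odd and even links are separated, as in finite-sum and distributed optimisation \cite{WS,Scaman}. Those lower bounds do not apply directly to \eqref{eq:J}, where the observation operators are known and products are charged one subwindow at a time.

In Section~\ref{sec:background} we define the cost model and the problem classes, and in Section~\ref{sec:main} we state the main theorem. Section~\ref{sec:prec} introduces the preconditioners and Section~\ref{sec:multi} the multilevel method. The lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:conc} contains our conclusions.

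\section{Background}\label{sec:background}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\bA[\vx]=\|\vx\|_{\bA}^2=\vx^\top\bA\vx$. The letters $c$ and $C$ denote positive absolute constants. The notation $X\lesssim Y$ means $X\le CY$, in the Loewner order $\preceq$ for symmetric matrices.

\subsection{Data assimilation}

Let $\bD=\texttt{blkdiag}(\bB,\bQ_1,\dots,\bQ_N)$, $\bR=\texttt{blkdiag}(\bR_i)$ and $\bH=\texttt{blkdiag}(\bH_i)$, with $\bD$ and $\bR$ positive definite. Let $\bL$ be block lower bidiagonal, with diagonal blocks $\bI$ and sub-diagonal blocks $-\bM_i$. The minimiser $\vx^*$ of \eqref{eq:J} solves
\[
\bS\vx^*=\bL^\top\bD^{-1}\vb+\bH^\top\bR^{-1}\vd,\qquad \bS=\bL^\top\bD^{-1}\bL+\bH^\top\bR^{-1}\bH .
\]
The Hessian $\bS$ is also the negative Schur complement of the saddle point matrix
\[
\mathcal A=\begin{pmatrix}\bD&\mathbf 0&\bL\\ \mathbf 0&\bR&\bH\\ \bL^\top&\bH^\top&\mathbf 0\end{pmatrix}.
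\]

Choose a positive definite reference matrix $\bQ_0$, for instance $\bQ_1$ or $\bB$, and take $\bQ_i^{-1/2}\vx_i$ as the unknowns. This replaces $\bM_i$ by $\bQ_i^{-1/2}\bM_i\bQ_{i-1}^{1/2}$ and does not change the number of model products in any algorithm. \emph{From now on we work in these variables, so that $\bQ_i=\bI$.} Then
\begin{equation}\label{eq:S}
\bS[\vx]=\sum_{i=1}^N|\nabla\vx_i|^2+\sum_{i=0}^N\bV_i[\vx_i],\qquad \nabla\vx_i=\vx_i-\bM_i\vx_{i-1},
\end{equation}
where $\bV_0=\bB^{-1}+\bH_0^\top\bR_0^{-1}\bH_0$ and $\bV_i=\bH_i^\top\bR_i^{-1}\bH_i$ for $i\ge1$.

\subsection{Work, depth and problem classes}

\begin{mydef}\label{def:alg}
An \emph{evaluation} is the product of one $\bM_i$ or $\bM_i^\top$ with one vector. An algorithm is given everything in \eqref{eq:J} except the $\bM_i$, and proceeds in rounds. In each round it requests a set of evaluations, which may depend on earlier rounds and on random numbers. All other operations are exact and free. The algorithm \emph{solves} a class of problems to accuracy $\eps$, with \emph{work} $W<\infty$ and \emph{depth} $T$, if on every problem in the class it uses at most $W$ evaluations in at most $T$ rounds and, with probability at least $2/3$, returns $\vx$ with $\|\vx-\vx^*\|_{\bS}\le\eps\|\vx^*\|_{\bS}$.
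\end{mydef}

The accuracy condition is equivalent to $J(\vx)-J(\vx^*)\le\eps^2(J(\mathbf 0)-J(\vx^*))$. The definition covers Krylov methods for the state, forcing and saddle point formulations, with any preconditioner built from the given data and from evaluations. It does not cover methods that are also supplied with a cheap surrogate for the model.

\begin{mydef}\label{def:class}
For integers $1\le\sigma\le\tau\le\ell$ with $\tau\le N+1$, the class $\mathcal C(N,\sigma,\tau,\ell)$ consists of the problems, of any dimension, that satisfy
\begin{itemize}
\item[\textup{(A1)}] $\|\bM_i\|\le1+1/\tau$ for $i\ge1$;
\item[\textup{(A2)}] $\sigma(\sigma-1)\bV_i\preceq\bI$ for $i\ge1$;
\item[\textup{(A3)}] $\bS\succeq\ell^{-2}\bI$ and $\bV_0\succeq\tau\ell^{-2}\bI$.
\end{itemize}
A problem is \emph{non-expansive} if $\|\bM_i\|\le1$ for all $i$, with the choice $\bQ_0=\bB$.
\end{mydef}

The three parameters are time scales, measured in subwindows. Perturbations need at least $\tau$ subwindows to grow by a factor $e$. Observations need at least about $\sigma$ subwindows to resolve the accumulated model error, and $\sigma=1$ places no restriction on them. Finally, $\ell^2$ bounds the analysis error covariance $\bS^{-1}$ relative to the model error covariance, so $\ell$ measures the memory of the analysis. Every problem with $\|\bM_i\|\le2$ lies in one of these classes. A non-expansive problem has $\bV_0\succeq\bI$, $\bS\succeq\bL^\top\bL$ and $\|\bL^{-1}\|\le N+1$. It therefore lies in $\mathcal C(N,1,N+1,N+1)$, whatever the observations.

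\section{Bounds on work and depth}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $0<\eps\le1/100$, and consider solving $\mathcal C(N,\sigma,\tau,\ell)$ to accuracy $\eps$. Put
\[
W_*=\frac{N\ell}{\sqrt{\sigma\tau}}\,\log\frac1\eps,\qquad T_*=\ell\,\log\frac1\eps .
\]
\begin{itemize}
\item[\textup{(i)}] For every integer $k\in[\sigma,\tau]$, a deterministic preconditioned Conjugate Gradient method has
\[
W\lesssim\sqrt{\tau/k}\;W_*,\qquad T\lesssim\sqrt{k/\sigma}\;T_* .
\]
\item[\textup{(ii)}] A randomised algorithm has both $W\le\Lambda W_*$ and $T\le\Lambda T_*$, where
\[
\Lambda=\exp\big(C\sqrt{\log z\,\log\log z}\big)=z^{o(1)},\qquad z=16\ell/\sigma .
\]
\item[\textup{(iii)}] If $\ell\ge56\sigma$ and $N\ge2\tau(5+\lceil\log_2(\ell/\tau)\rceil)$, then every algorithm has $W\ge cW_*$ and $T\ge cT_*$. This remains true for the subclass in which $\bD=\bI$, $\bR=\bI$ and, when $\ell=\tau$, the problem is non-expansive.
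\end{itemize}
\end{theorem}

Parts (i), (ii) and (iii) are proved in Sections~\ref{sec:prec}, \ref{sec:multi} and~\ref{sec:lower}. Let $T_P$ denote the least possible depth when each round contains at most $P$ evaluations, that is, the best running time on $P$ processors.

\begin{cor}\label{cor:P}
Under the assumptions of Theorem~\textup{\ref{thm:main}(iii)}, for every $P\ge1$,
\[
c\,(T_*+W_*/P)\le T_P\le\Lambda\,(T_*+W_*/P).
\]
For the class of non-expansive problems with $N\ge560$, and $\eps\le1/100$, the least work is $\Theta(N^{3/2}\log\frac1\eps)$, the least depth is $\Theta(N\log\frac1\eps)$, and
\[
T_P=N^{o(1)}\Big(N+\frac{N^{3/2}}{P}\Big)\log\frac1\eps
\]
uniformly in $P$ and $\eps$.
\end{cor}
\begin{proof}
A round of $w$ evaluations can be split into $\lceil w/P\rceil$ rounds of at most $P$, so (ii) gives the upper bound. An algorithm on $P$ processors has $W\le PT$, so (iii) gives the lower bound. For non-expansive problems take $\sigma=1$. Apply (i), with $k=\tau$ and $k=1$, and (ii) to $\tau=\ell=N+1$, and apply (iii) to $\tau=\ell=\lfloor N/10\rfloor$.
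\end{proof}

\begin{remark}
In the range of part (iii), and up to the factor $\Lambda$, the useful number of processors is $W_*/T_*=N/\sqrt{\sigma\tau}$. This is one processor for every $\sqrt{\sigma\tau}$ subwindows, the geometric mean of the observation and growth time scales.
\end{remark}

\begin{remark}
For comparison, the approximation $\bL_M^\top\bD^{-1}\bL_M$ of \cite{TP} has worst-case preconditioned condition number at least $cN^2$ on non-expansive problems, for every choice of its parameter $k$. Take $\bD=\bI$ and $\bM_i=\bI$. If $k\le N$, take $s=1$ and $\bH=\mathbf 0$. The quotient $|\bL\vx|^2/|\bL_M\vx|^2$ is at most $48k/N^2$ for $x_i=i+1$, and at least $k$ when this vector is set to zero for $i\ge k$. If $k=N+1$, so that $\bL_M=\bL$, take $s=2$ and observe one variable at all times with unit variance. The extreme eigenvalues are then $1$ and $1+\|\bL^{-1}\|^2$.
\end{remark}

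\section{Approximations $\hS$}\label{sec:prec}

Solving $\vx_t=\bM_t\vx_{t-1}+\nabla\vx_t$ and using (A1) and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:prop}
|\vx_j|^2\le2e^4\Big(|\vx_i|^2+(j-i)\sum_{t=i+1}^j|\nabla\vx_t|^2\Big),\qquad i\le j\le i+2\tau .
\end{equation}
We shall often consider forms of type \eqref{eq:S} on part of the window, with modified matrices $\bV_i\succeq\mathbf 0$. We then number the times from zero.

\subsection{A preconditioner for a single window}

\begin{mydef}\label{def:sweep}
For a form \eqref{eq:S} on times $0,\dots,n$ with $\bV_0$ positive definite, put $\bG_0=\bV_0$ and $\bG_i=\bI+\sigma\bV_i$ for $i\ge1$. Let $\bG=\textup{\texttt{blkdiag}}(\bG_i)$, let $\widehat\bL$ be block lower bidiagonal with diagonal blocks $\bG_i$ and sub-diagonal blocks $-\bM_i$, and define $\hS=\widehat\bL^\top\bG^{-1}\widehat\bL$.
\end{mydef}

For $i\ge1$ we have $\bG_i^{-1}=\bI-\sigma\bH_i^\top(\bR_i+\sigma\bH_i\bH_i^\top)^{-1}\bH_i$. A solve with $\widehat\bL$ is therefore a cycled 3D-Var run whose background covariance is $\sigma$ times the model error covariance. Applying $\hS^{-1}$ takes one such run and its adjoint, and hence $2n$ evaluations.

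\begin{prop}\label{prop:sweep}
Suppose that \textup{(A1)} and \textup{(A2)} hold, $\sigma\le k\le\tau$, $n\le2k$ and $\bV_0\succeq\bI/k$. Then $\frac12\hS\preceq\bS\lesssim(k/\sigma)\hS$.
\end{prop}
\begin{proof}
Put $\vr_i=\nabla\vx_i+\sigma\bV_i\vx_i$ and $\beta_i^2=\bG_i^{-1}[\vr_i]$, so that $\hS[\vx]=\bV_0[\vx_0]+\sum_{i\ge1}\beta_i^2$. Assumption (A2) says that $\sigma^2\bV_i\preceq\bG_i$. As these matrices commute,
\begin{equation}\label{eq:A2}
\bG_i^{-1}[\sigma\bV_i\vx_i]\le\bV_i[\vx_i],\qquad \bI=\bG_i^{-1}+\sigma\bV_i\bG_i^{-1}\preceq\bG_i^{-1}+\bI/\sigma .
\end{equation}
The first inequality gives $\beta_i^2\le2|\nabla\vx_i|^2+2\bV_i[\vx_i]$, and so $\hS\preceq2\bS$.

For the other bound, $\vx_i=\bG_i^{-1}(\bM_i\vx_{i-1}+\vr_i)$ and $\bG_i\succeq\bI$ give $|\vx_i|\le(1+1/k)|\vx_{i-1}|+\beta_i$. Since $|\vx_0|^2\le k\bV_0[\vx_0]$ and $n\le2k$, it follows that $|\vx_i|^2\lesssim k\hS[\vx]$ for all $i$. Next,
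\[
|\vx_i|^2-|\bM_i\vx_{i-1}|^2+|\nabla\vx_i|^2+2\sigma\bV_i[\vx_i]=2\vx_i^\top\vr_i\le\frac{\bG_i[\vx_i]}k+k\beta_i^2\le\frac{|\vx_i|^2}{k}+\sigma\bV_i[\vx_i]+k\beta_i^2 .
\]
Summing over $i$ and using $\|\bM_i\|^2\le1+3/k$, we obtain
\begin{equation}\label{eq:energy}
\sum_{i\ge1}\big(|\nabla\vx_i|^2+\sigma\bV_i[\vx_i]\big)\le|\vx_0|^2+\frac4k\sum_{i\ge0}|\vx_i|^2+k\sum_{i\ge1}\beta_i^2\lesssim k\hS[\vx].
\end{equation}
By \eqref{eq:A2}, $|\nabla\vx_i|^2\le2\beta_i^2+2\bV_i[\vx_i]+|\nabla\vx_i|^2/\sigma$. Substituting this into \eqref{eq:S} and applying \eqref{eq:energy} gives $\bS[\vx]\lesssim(k/\sigma)\hS[\vx]$.
\end{proof}

\subsection{Overlapping windows}

We use the following form of the fictitious space lemma \cite{Nepom}.

\begin{lem}\label{lem:fict}
Let $\bS$ and $\tS$ be positive definite and let $\bPi$ be linear. Suppose that $\bS[\bPi\vw]\le c_1\tS[\vw]$ for all $\vw$, and that every $\vx$ equals $\bPi\vw$ for some $\vw$ with $\tS[\vw]\le c_0\bS[\vx]$. Then $\hA=(\bPi\tS^{-1}\bPi^\top)^{-1}$ satisfies $c_0^{-1}\hA\preceq\bS\preceq c_1\hA$.
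\end{lem}
\begin{proof}
Both bounds follow from $\hA[\vx]=\min\{\tS[\vw]:\bPi\vw=\vx\}$.
\end{proof}

Consider a form \eqref{eq:S} on times $0,\dots,n$, and an integer $1\le k\le\tau$. Put $t_a=ak$ and $\bar a=\lceil n/k\rceil$. For $0\le a\le\bar a$ define the window $I_a=[t_{a-1},t_{a+1}]\cap[0,n]$ and the weight $\phi_a(i)=\max\{0,1-|i-t_a|/k\}$. The weights sum to one on $[0,n]$. For a trajectory $\vw^a$ on $I_a$, let $\bPhi_a\vw^a$ be $\phi_a\vw^a$ extended by zero. Let $\bE_a$ be the sum of those terms of \eqref{eq:S} that involve only times in $I_a$. Each term occurs in at most three windows, so
\begin{equation}\label{eq:restrict}
\vx=\sum_a\bPhi_a(\vx|_{I_a}),\qquad\sum_a\bE_a[\vx|_{I_a}]\le3\bS[\vx].
\end{equation}

\begin{lem}\label{lem:glue}
For any trajectories $\vw^a$ on $I_a$,
\[
\bS\Big[\sum_a\bPhi_a\vw^a\Big]\lesssim\sum_a\bE_a[\vw^a]+\frac1k\sum_{a<\bar a}|\vw^{a+1}_{t_a}-\vw^a_{t_a}|^2 .
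\]
\end{lem}
\begin{proof}
Let $\vx=\sum_a\bPhi_a\vw^a$. The terms $\bV_i[\vx_i]$ are bounded by convexity. For $t_a<i\le\min\{t_{a+1},n\}$ and $\vv=\vw^{a+1}-\vw^a$,
\[
\nabla\vx_i=\phi_a(i)\nabla\vw^a_i+\phi_{a+1}(i)\nabla\vw^{a+1}_i+k^{-1}\bM_i\vv_{i-1}.
\]
Summing over these $i$, \eqref{eq:prop} gives $k^{-2}\sum_i|\vv_{i-1}|^2\lesssim k^{-1}|\vv_{t_a}|^2+\sum_i|\nabla\vv_i|^2$. The result follows on summing over $a$.
\end{proof}

We now take $n=N$. Let $\bS_a$ be $\bE_a$ with $\bI/k$ added at the first time of $I_a$, and let $\hS_a$ be its approximation from Definition~\ref{def:sweep}. Our preconditioner $\hS(k)$ is defined by
\[
\hS(k)^{-1}=\sum_a\bPhi_a\hS_a^{-1}\bPhi_a^\top .
\]

\begin{theorem}\label{thm:prec}
For a problem in $\mathcal C(N,\sigma,\tau,\ell)$ and $\sigma\le k\le\tau$, the eigenvalues of $(\sum_a\bPhi_a\bS_a^{-1}\bPhi_a^\top)\bS$ lie in $[ck^2/\ell^2,\,C]$, and those of $\hS(k)^{-1}\bS$ lie in $[ck^2/\ell^2,\,Ck/\sigma]$.
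\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:fict} with $\tS=\texttt{blkdiag}(\bS_a)$ and $\bPi\vw=\sum_a\bPhi_a\vw^a$. For $a<\bar a$ we have $|\vw^{a+1}_{t_a}|^2/k\le\bS_{a+1}[\vw^{a+1}]$ by definition, and $|\vw^a_{t_a}|^2/k\lesssim\bS_a[\vw^a]$ by \eqref{eq:prop}. Hence Lemma~\ref{lem:glue} gives $c_1\lesssim1$.

For $1\le a<\bar a$, average \eqref{eq:prop} with $j=t_a$ over $i\in(t_{a-1},t_a]$. Together with \eqref{eq:restrict} and (A3), this gives
\[
\sum_a\bS_a[\vx|_{I_a}]\le3\bS[\vx]+\frac2k\sum_{a<\bar a}|\vx_{t_a}|^2\lesssim\bS[\vx]+\frac{|\vx_0|^2}{k}+\frac{|\vx|^2}{k^2}\lesssim\frac{\ell^2}{k^2}\bS[\vx].
\]
Thus $c_0\lesssim\ell^2/k^2$, which proves the first claim. The second follows by applying Proposition~\ref{prop:sweep} to each $\bS_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{thm:main}(i)}]
The preconditioned condition number is $O(\ell^2/(\sigma k))$, so the Conjugate Gradient method needs $O(\ell(\sigma k)^{-1/2}\log\frac1\eps)$ iterations. A product with $\bS$ takes $2N$ evaluations in two rounds. The windows are processed concurrently, so applying $\hS(k)^{-1}$ takes at most $4N$ evaluations in $4k$ rounds. Forming the right-hand side takes $N$ evaluations in one round.
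\end{proof}

\begin{remark}
The preconditioner can also be used in the saddle point formulation. Let $\mathcal P_D=\textup{\texttt{blkdiag}}(\bD,\bR,c(k/\ell)^2\hS(k))$, with $c$ from Theorem~\ref{thm:prec}. Block elimination shows that every eigenvalue of $\mathcal P_D^{-1}\mathcal A$ equals $1$ or $\frac12(1\pm\sqrt{1+4\lambda})$ with $1\le\lambda\lesssim\ell^2/(\sigma k)$. Their moduli lie in $[\frac12,C\ell/\sqrt{\sigma k}]$. Hence MINRES reduces the residual in the $\mathcal P_D^{-1}$ norm by a factor $\eps$ in $O(\ell(\sigma k)^{-1/2}\log\frac1\eps)$ iterations \cite[Chapter 4]{ESW}.
\end{remark}

\section{A multilevel method}\label{sec:multi}

In Theorem~\ref{thm:main}(i) the product of the work and depth bounds does not depend on $k$. We now show that this trade-off can almost be removed. We reduce a problem to about $m$ problems on windows about $m$ times shorter. Up to logarithms, the reduction uses $m^{3/2}$ short solves, arranged in $m$ parallel stages. These are the exponents required for a recursion.

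\subsection{Inexact and sampled iterations}

For a random vector write $\rms{\vv}_{\bA}=(\mathbb E\,\bA[\vv])^{1/2}$ and $\rms{\vv}=\rms{\vv}_{\bI}$. An \emph{$\eta$-solver} for a positive definite $\bA$ is a procedure that, for every $\vf$, returns $\vx$ with $\rms{\vx-\bA^{-1}\vf}_{\bA}\le\eta\|\bA^{-1}\vf\|_{\bA}$. Each call uses fresh random numbers, so for a random input this bound holds conditionally on the past. Put $\delta=1/100$. The next lemma is a stochastic variant of the stability of second-order Richardson iteration \cite{GO}.

\begin{lem}\label{lem:mom}
Let $\bI\preceq\bA\preceq\kappa\bI$, $\vx^*=\bA^{-1}\vf$ and $\rho=1-1/(2\sqrt\kappa)$. Starting from $\vx^{-1}=\vx^0=\mathbf 0$, let
\[
\vx^{j+1}=\vx^j+\rho^2(\vx^j-\vx^{j-1})+\kappa^{-1}(\vf-\bA\vx^j+\vxi_j'+\vxi_j'').
\]
Suppose that $\vxi_j'$ has mean zero conditionally on the previous steps, and that
\[
\rms{\vxi'_j}\le\delta\kappa^{1/4}\rms{\vx^j}_{\bA},\qquad\rms{\vxi_j''}\le\delta\big(\rms{\vx^j}_{\bA}+\|\vx^*\|_{\bA}\big).
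\]
Then $\rms{\vx^j-\vx^*}_{\bA}\le\frac12\|\vx^*\|_{\bA}$ for $j=\lceil4\sqrt\kappa\rceil$.
\end{lem}
\begin{proof}
For an eigenvalue $\lambda$ of $\bA$, define $\varphi$ by $2\rho\cos\varphi=1+\rho^2-\lambda/\kappa$. The right-hand side is positive and $2\rho(1-\cos\varphi)=(\lambda-\frac14)/\kappa$. Hence $\varphi\in(0,\pi/2)$ and $\sin^2\varphi\ge1-\cos\varphi\ge3\lambda/(8\kappa)$. Solving the recurrence gives
\[
\vx^j-\vx^*=-p_j(\bA)\vx^*+\sum_{i<j}g_{j-1-i}(\bA)(\vxi'_i+\vxi''_i),
\]
where
\[
p_j(\lambda)=\rho^j\Big(\cos j\varphi+\frac{\cos\varphi-\rho}{\sin\varphi}\sin j\varphi\Big),\qquad g_j(\lambda)=\frac{\rho^j\sin(j+1)\varphi}{\kappa\sin\varphi}.
\]
Since $|\cos\varphi-\rho|\le\max\{1-\cos\varphi,1-\rho\}\le\sin\varphi$, we have $|p_j|\le\sqrt2\rho^j$. Also $\sqrt\lambda\,|g_j|\le2\rho^j/\sqrt\kappa$ and $\sum_j\rho^{2j}\le\sum_j\rho^j=2\sqrt\kappa$.

Normalise $\|\vx^*\|_{\bA}=1$, and suppose inductively that $\rms{\vx^i}_{\bA}\le3$ for $i<j$. The terms containing $\vxi'_i$ are orthogonal in mean square, and contribute at most $6\sqrt2\,\delta$ to $\rms{\vx^j-\vx^*}_{\bA}$. Those containing $\vxi_i''$ contribute at most $16\delta$. Therefore $\rms{\vx^j-\vx^*}_{\bA}\le\sqrt2\rho^j+\frac14$. This closes the induction, and the bound is below $\frac12$ when $j\ge4\sqrt\kappa$.
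\end{proof}

\begin{lem}\label{lem:solvers}
Suppose that any product $\bA\vx$ can be computed with an error $\ve$ satisfying $\rms{\ve}_{\bA^{-1}}\le\zeta\|\vx\|_{\bA}$.
\begin{itemize}
\item[\textup{(a)}] If $\zeta\le1/6$, then $j$ steps of iterative refinement with a $\frac12$-solver give a $(2^{-j}+6\zeta)$-solver for $\bA$.
\item[\textup{(b)}] If $\hA\preceq\bA\preceq\kappa\hA$ and $\zeta,\eta\le\delta/(3\sqrt\kappa)$, then $\lceil4\sqrt\kappa\rceil$ products with $\bA$, and as many calls to an $\eta$-solver for $\hA$, give a $\frac12$-solver for $\bA$.
\item[\textup{(c)}] In Lemma~\ref{lem:fict}, an $\eta$-solver for $\tS$ gives an $\eta$-solver for $\hA$.
\end{itemize}
\end{lem}
\begin{proof}
(a) One step takes a relative error $e\le1$ to at most $\frac12(e+\zeta(1+e))+\zeta(1+e)\le e/2+3\zeta\le1$.

(b) Apply Lemma~\ref{lem:mom} to $\hA^{-1/2}\bA\hA^{-1/2}$, with $\vxi_j'=\mathbf 0$. In the original variables each step applies $\hA^{-1}$ to a residual. Since $\hA^{-1}\preceq\kappa\bA^{-1}$,
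\[
\rms{\vxi''_j}\le\sqrt\kappa\,\big((1+\eta)\zeta\rms{\vx^j}_{\bA}+\eta\rms{\vx^j-\vx^*}_{\bA}\big)\le\delta\big(\rms{\vx^j}_{\bA}+\|\vx^*\|_{\bA}\big).
\]

(c) Apply the solver to $\bPi^\top\vf$ and multiply the result by $\bPi$. The claim follows from $\hA[\bPi\vw]\le\tS[\vw]$ and $\tS[\tS^{-1}\bPi^\top\vf]=\hA[\hA^{-1}\vf]$.
\end{proof}

For exact products, the counts in the next lemma are essentially those of \cite{AZ}. We give a direct proof because our products are inexact. A \emph{batch} is the computation of a sum of products $\bX_a\vchi$ with a common vector $\vchi$.

\begin{lem}\label{lem:sum}
Let $\mu\ge2$ be an integer and $\bA=\bI+\sum_{a=1}^\mu\bX_a$, where $\mathbf 0\preceq\bX_a\preceq\mu\bI$. Suppose that each product $\bX_a\vchi$ can be computed with an error $\ve$ satisfying $\rms{\ve}\le\eta_0|\vchi|$, where $\eta_0=\mu^{-3/2}/3600$. Then there is a $\frac14$-solver for $\bA$ that uses $O(\mu^{3/2}\log\mu)$ such products in $O(\mu\log\mu)$ batches.
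\end{lem}
\begin{proof}
Let $\hA=\bI+\mu^{-1}\sum_a\bX_a$, so that $\bI\preceq\hA\preceq(1+\mu)\bI$ and $\hA\preceq\bA\preceq\mu\hA$. Run the iteration of Lemma~\ref{lem:mom} for $\hA$ with $\kappa=1+\mu$. At each step replace $\mu^{-1}\sum_a\bX_a\vx$ by the average of $b=\lceil\delta^{-2}\sqrt\mu\rceil$ products with independent uniform indices. The sampling error $\vxi'$ has conditional mean zero, and its conditional mean square is at most
\[
\frac1{b\mu}\sum_a|\bX_a\vx|^2\le\frac1b\sum_a\bX_a[\vx]\le\frac\mu b\hA[\vx]\le\delta^2\sqrt\kappa\,\hA[\vx].
\]
The error $\vxi''$ from the inexact products has root mean square at most $\eta_0|\vx|$. We obtain a $\frac12$-solver for $\hA$ that uses $O(\mu)$ products in $O(\sqrt\mu)$ batches.

A full product with $\hA$ or $\bA$ is one batch of $\mu$ products, with $\zeta=\eta_0$ or $\zeta=\mu\eta_0$ respectively. By Lemma~\ref{lem:solvers}(a), $O(\log\mu)$ refinement steps give a $\delta/(3\sqrt\mu)$-solver for $\hA$. By (b), $O(\sqrt\mu)$ calls to this give a $\frac12$-solver for $\bA$. Three refinement steps complete the proof.
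\end{proof}

\subsection{Reduction to shorter windows}

For $n\le2\tau$, an \emph{$n$-problem} is a form \eqref{eq:S} on at most $n$ consecutive subwindows, with the given models and with known matrices $\bV_i\succeq\mathbf 0$, such that $\bV_0\succeq\bI/n$.

\begin{prop}\label{prop:twolevel}
Let $8\le m\le n\le2\tau$ be integers, and put $k=\lceil n/m\rceil$. Every $n$-problem has a $\frac12$-solver that makes $O(m^{3/2}\log^2m)$ calls to $\frac12$-solvers for $2k$-problems, in $O(m\log^2m)$ parallel stages, and uses $O(mn\log^2m)$ further evaluations. Each of these $2k$-problems is a form $\bE_a$ with $\bI/k$ added at its first time and at no more than one other time.
\end{prop}
\begin{proof}
Let $\bS$ be the $n$-problem. Note that $k\le2n/m\le\tau$, and use the windows of Section~\ref{sec:prec}, so that $\bar a\le m$. Let $\bJ_a\vw$ be the vector formed from the values $k^{-1/2}\vw_{t_b}$ for $b\in\{a-1,a\}$ with $0\le b<\bar a$. In this proof we put $\bS_a=\bE_a+\bJ_a^\top\bJ_a$. This is a $2k$-problem of the stated kind.

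We tie the local trajectories to one global trajectory $\bF\vchi$ that sees no observations. It is defined by
\[
(\bF\vchi)_0=\sqrt n\,\vchi_0,\qquad(\bF\vchi)_i=\bM_i(\bF\vchi)_{i-1}+\vchi_i .
\]
With $\bC_a\vchi=\bJ_a((\bF\vchi)|_{I_a})$, put
\[
\tS[\vchi,\vw]=|\vchi|^2+\sum_a\big(\bE_a[\vw^a]+|\bJ_a\vw^a-\bC_a\vchi|^2\big),\qquad\bPi(\vchi,\vw)=\sum_a\bPhi_a\vw^a .
\]
For $a<\bar a$, both $\vw^a_{t_a}$ and $\vw^{a+1}_{t_a}$ are tied to $(\bF\vchi)_{t_a}$. Hence Lemma~\ref{lem:glue} gives $\bS[\bPi(\vchi,\vw)]\lesssim\tS[\vchi,\vw]$. Conversely, given $\vx$, take $\vchi=\bF^{-1}\vx$ and $\vw^a=\vx|_{I_a}$. Then $|\vchi|^2\le\bS[\vx]$ because $\bV_0\succeq\bI/n$, so $\tS[\vchi,\vw]\le4\bS[\vx]$ by \eqref{eq:restrict}. Exact products with $\bS$ and $\tS$ take $O(n)$ evaluations. By Lemmas~\ref{lem:fict} and~\ref{lem:solvers}, a bounded number of calls to a $\frac12$-solver for $\tS$ therefore gives a $\frac12$-solver for $\bS$.

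Completing the square gives
\begin{equation}\label{eq:elim}
\tS[\vchi,\vw]=\bA[\vchi]+\sum_a\bS_a\big[\vw^a-\bS_a^{-1}\bJ_a^\top\bC_a\vchi\big],
\end{equation}
where $\bA=\bI+\sum_a\bX_a$ and $\bX_a=\bC_a^\top(\bI-\bJ_a\bS_a^{-1}\bJ_a^\top)\bC_a$. By \eqref{eq:prop}, $\|\bC_a\|^2\lesssim n/k\le m$. Fix an integer $\mu\lesssim m$ with $\mu\ge m+1$ and $\|\bC_a\|^2\le\mu$. Since $\|\bJ_a\bS_a^{-1/2}\|\le1$, we have $\mathbf 0\preceq\bX_a\preceq\mu\bI$. After adding zero terms, $\bA$ has the form required by Lemma~\ref{lem:sum}.

The solution of a system with matrix $\tS$ and right-hand side $(\vf,(\vf^a)_a)$ is given by
\[
\vz^a=\bS_a^{-1}\vf^a,\qquad\vg=\vf+\sum_a\bC_a^\top\bJ_a\vz^a,\qquad\vchi=\bA^{-1}\vg,\qquad\vw^a=\vz^a+\bS_a^{-1}\bJ_a^\top\bC_a\vchi .
\]
Replace every $\bS_a^{-1}$ by an $\eta$-solver with $\eta=\eta_0/\mu$. Products with $\bX_a$ then have the accuracy required in Lemma~\ref{lem:sum}, and we replace $\bA^{-1}$ by the solver of that lemma.

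To bound the error, normalise the exact solution so that $\bA[\vchi]+\sum_a\bS_a[\vz^a]=1$. All of the following bounds are in root mean square. The errors in the $\vz^a$, measured jointly in the $\bS_a$ norms, are at most $\eta$. The Euclidean error in $\vg$ is then at most $\mu\eta$. The computed vector $\widetilde\vchi$ therefore has error at most $\frac14+\frac54\mu\eta$ in the $\bA$ norm, and in particular $\rms{\widetilde\vchi}\le2$. The final local solves add a joint error of at most $\eta(\sum_a\rms{\bC_a\widetilde\vchi}^2)^{1/2}\le2\mu\eta$. By \eqref{eq:elim}, the total error in the $\tS$ norm is at most $\frac14+5\mu\eta<\frac12$.

It remains to count. Each $\eta$-solve takes $O(\log m)$ calls to a $\frac12$-solver for $\bS_a$, and as many residuals at $O(k)$ evaluations each. Within a batch the local solves are concurrent. They share one application of $\bF$ and one of $\bF^\top$, which take at most $2n$ evaluations together. The counts in Lemma~\ref{lem:sum} now give the result.
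\end{proof}

\subsection{The recursion}

The runs with $\bF$ and $\bF^\top$ are serial. However, their cost enters the recursion additively, and so does not affect its exponents.

\begin{proof}[Proof of Theorem~\textup{\ref{thm:main}(ii)}]
Put $\lambda=\sqrt{\log z\log\log z}$ and $m=\lceil8e^\lambda\rceil$. The matrices $\bS_a$ of Theorem~\ref{thm:prec} with $k=\tau$ are $2\tau$-problems. Apply Proposition~\ref{prop:twolevel} to them recursively for as long as $n>m\sigma$. Each level replaces $n$ by $n'=2\lceil n/m\rceil\in[\sigma,4n/m]$. The number of levels therefore satisfies $h\le1+(\log z)/\lambda\le m$.

Consider a problem $\bS$ on the last level, where $\sigma\le n\le m\sigma$, and let $\bK[\vx]=\bV_0[\vx_0]+\sum_i|\nabla\vx_i|^2$. By \eqref{eq:prop}, $|\vx_i|^2\lesssim n\bK[\vx]$. If $\sigma=1$, this gives $\bS\lesssim\texttt{blkdiag}(\bI+\bV_i)\lesssim m^2\bS$. If $\sigma\ge2$, the original matrices $\bV_i$ with $i\ge1$ have norm at most $2/\sigma^2$. At times other than the first, the recursion has added at most $h$ terms, each of norm at most $1/\sigma$. Hence
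\[
\bK\preceq\bS\lesssim(1+n^2/\sigma^2+nh/\sigma)\bK\lesssim m^2\bK .
\]
In either case the preconditioner can be inverted with $O(n)$ evaluations, and $O(m)$ Conjugate Gradient iterations give a $\frac12$-solver. Its work and depth are $O(mn)$.

On the other levels, Proposition~\ref{prop:twolevel} bounds the work and depth by
\[
W(n)\lesssim\log^2m\,\big(m^{3/2}W(n')+mn\big),\qquad T(n)\lesssim\log^2m\,\big(mT(n')+mn\big).
\]
Let $Y(n)=\max\{\sqrt\sigma\,W(n)/n^{3/2},\,T(n)/n\}$. Then $Y(n)\lesssim\log^2m\,(Y(n')+m)$, and $Y\lesssim m$ on the last level. Since $\log\log m\lesssim\log\log z$,
\[
Y(2\tau)\le m\,(C\log^2m)^{h+1}=e^{O(\lambda)}.
\]

By Theorem~\ref{thm:prec} and Lemma~\ref{lem:solvers}, a $\frac12$-solver for the full Hessian needs $O((\ell/\tau)\log(2\ell/\tau))$ stages. Each stage forms residuals and calls the $\frac12$-solvers on $O(N/\tau)$ windows concurrently. The total work is $e^{O(\lambda)}N\ell/\sqrt{\sigma\tau}$ and the depth is $e^{O(\lambda)}\ell$. Finally, $O(\log\frac1\eps)$ refinement steps give an $(\eps/2)$-solver. By Markov's inequality it has accuracy $\eps$ with probability at least $3/4$.
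\end{proof}

\section{Lower bounds}\label{sec:lower}

Throughout this section the assumptions of Theorem~\ref{thm:main}(iii) hold, and $\gamma=1/(2\sigma^2)$. A \emph{base problem} has state dimension $r$, satisfies (A1), and has
\[
\bD=\bI,\qquad\bR=\bI,\qquad\vd=\mathbf 0,\qquad\bH_i=(\ell^{-2}\bI+\gamma\bP_i)^{1/2},
\]
where each $\bP_i$ is an orthogonal projection. Since $\ell^{-2}\bI\preceq\bH_i^\top\bH_i\preceq\sigma^{-2}\bI$ and $\bV_0\succeq\bI$, it belongs to $\mathcal C(N,\sigma,\tau,\ell)$.

\subsection{Reduction to linear spans}

\begin{mydef}
A \emph{span process} for a base problem maintains subspaces $\mathcal K_i\subset\mathbb R^r$, initially $\operatorname{span}\{\vb_i,\bP_i\vb_i\}$. An evaluation of $\bM_i$ adds $\bM_i\vv$ and $\bP_i\bM_i\vv$ to $\mathcal K_i$, for one $\vv\in\mathcal K_{i-1}$. An evaluation of $\bM_i^\top$ adds $\bM_i^\top\vv$ and $\bP_{i-1}\bM_i^\top\vv$ to $\mathcal K_{i-1}$, for one $\vv\in\mathcal K_i$. The vectors $\vv$ used in a round are taken from the subspaces at the start of that round.
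\end{mydef}

A \emph{rotated copy} of a base problem has state space $\mathbb R^r\otimes\mathbb R^n$, identity covariance matrices and $\vd=\mathbf 0$. Its observation operators, models and data are
\[
\bH_i\otimes\bI,\qquad\bU_i(\bM_i\otimes\bI)\bU_{i-1}^\top,\qquad\bU_i(\vb_i\otimes\vom_0).
\]
Here $\vom_0\in\mathbb R^n$ is a fixed unit vector, and $\bU_i$ is orthogonal and commutes with $\bP_i\otimes\bI$. Its Hessian is orthogonally similar to $\bS\otimes\bI$, and its solution has blocks $\bU_i(\vx_i^*\otimes\vom_0)$. It lies in the same class as the base problem, and is non-expansive if the base problem is. The following argument adapts those of \cite{Chewi,Shamir} to several operators and to parallel rounds.

\begin{prop}\label{prop:span}
Suppose that an algorithm solves all rotated copies of a base problem to accuracy $\eps$, with work $W$ and depth $T$. Then there are a span process with at most $W$ evaluations in at most $T$ rounds, and vectors $\vx_i$ in its final subspaces $\mathcal K_i$, such that $\bS[\vx-\vx^*]\le2\eps^2\bS[\vx^*]$.
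\end{prop}
\begin{proof}
Take $n=8r(W+N+1)$. Let the restrictions of the $\bU_i$ to the range and kernel of $\bP_i\otimes\bI$ be independent and Haar distributed. We generate each restriction $\bU$ only as it is needed. If it has been revealed on a subspace $\mathcal Z$, it is conditionally a uniformly random isometry from $\mathcal Z^\perp$ onto $(\bU\mathcal Z)^\perp$.

To compute $\bU\vz$, we sample the image of the component of $\vz$ in $\mathcal Z^\perp$, and add $\vz$ to $\mathcal Z$. To compute $\bU^\top\vy$ for $\vy\notin\bU\mathcal Z$, we need a uniformly random direction in $\mathcal Z^\perp$. We obtain it by projecting a fresh standard Gaussian vector in $\mathbb R^r\otimes\mathbb R^n$ onto $\mathcal Z^\perp$. This adds to $\mathcal Z$ the component of that Gaussian vector in the range or kernel concerned. One Gaussian vector serves both restrictions of $\bU_i$, since its two components are independent. In either case the preimage belongs to the enlarged subspace.

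We first generate the data. In each round we apply the appropriate $\bU_i^\top$ to all the requested vectors, and only then compute the responses. At the end we apply $\bU_i^\top$ to the blocks $\vy_i$ of the output. This uses at most $W+N+1$ Gaussian vectors, which we draw in advance.

Regard elements of $\mathbb R^r\otimes\mathbb R^n$ as $r\times n$ matrices. Let $\vom$ be the component of $\vom_0$ orthogonal to all rows of all the Gaussian vectors. By rotational invariance $\mathbb E(1-|\vom|^2)\le1/8$, so $|\vom|^2\ge1/2$ with probability at least $3/4$. Fix an outcome for which this holds and the algorithm succeeds.

The map $\pi(\vz)=\vz\vom$ satisfies $\pi((\bX\otimes\bI)\vz)=\bX\pi(\vz)$ for every $\bX$, and annihilates both components of every Gaussian vector. Let $\mathcal K_i$ be the image under $\pi$ of the sum of the two revealed subspaces at time $i$. Applications of $\bU_i^\top$ do not change $\mathcal K_i$. Computing $\bU_i\vz$ adds $\pi(\vz)$ and $\bP_i\pi(\vz)$ to it. Hence the $\mathcal K_i$ form a span process with the same evaluations and rounds as the algorithm.

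Put $\vx_i=\pi(\bU_i^\top\vy_i)/|\vom|^2\in\mathcal K_i$. Since $\pi(\vx_i^*\otimes\vom_0)=|\vom|^2\vx_i^*$, the Cauchy--Schwarz inequality gives
\[
|\vom|^2\|\vx-\vx^*\|_{\bS}\le|\vom|\,\big\|(\bU_i^\top\vy_i-\vx_i^*\otimes\vom_0)_i\big\|_{\bS\otimes\bI}\le|\vom|\,\eps\|\vx^*\|_{\bS}.\qedhere
\]
\end{proof}

\subsection{A family of difficult problems}

We construct problems in which information must pass many times between two sets of observation times. Put $\nu=\tau\lceil\log_2(\ell/\tau)\rceil$.

\begin{prop}\label{prop:chain}
Let $q$ and $t_*$ be integers with $1\le q\le\tau/\sigma$ and $\nu+\tau\le t_*\le N-4q\sigma$, and let $I=\{t_*+1,\dots,t_*+4q\sigma\}$. There is a base problem with $\bS[\vx^*]=1$, non-expansive if $\ell=\tau$, with the following property. Any span process whose final subspaces contain vectors $\vx_i$ with $\bS[\vx-\vx^*]\le4\eps^2$ makes at least
\[
\frac{\ell}{66}\sqrt{\frac{q\sigma}{\tau}}\,\log\frac1\eps
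\]
evaluations that join two times in $I$ and belong to distinct rounds.
\end{prop}
\begin{proof}
\emph{Construction.} Put
\[
u=\frac{11}\ell\sqrt{\frac{\sigma\tau}q},\qquad j_*=2\Big\lfloor\frac{\log(1/\eps)}{3u}\Big\rfloor,\qquad r=4j_* .
\]
Since $3u\le33/\sqrt{56}<\log100$, we have $j_*\ge2$ and $j_*\ge\log(1/\eps)/(3u)$.

Let $\bM_t=\theta_t\bI$. We take $\theta_t=1+1/\tau$ for $t_*-\nu<t\le t_*$. We take $\theta_t=1$ for $t_*-\nu-\tau<t\le t_*-\nu$ and for $t\in I$, and $\theta_t=0$ otherwise. If $\ell=\tau$ then $\nu=0$, and the problem is non-expansive.

Divide $I$ into $4q$ consecutive runs of $\sigma$ times. Let $O$ be the union of runs $1,5,9,\dots$ and $O'$ the union of runs $3,7,11,\dots$. Write $O_j=O$ for odd $j$ and $O_j=O'$ for even $j$. With $\ve_j$ the coordinate vectors of $\mathbb R^r$, define the orthogonal projections
\[
\bP_t=\tfrac12\sum_{1\le j<r:\ t\in O_j}(\ve_j+\ve_{j+1})(\ve_j+\ve_{j+1})^\top .
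\]
Let $\vy^{(j)}\in\mathbb R^{N+1}$ be the time series of the $j$th coordinate of a trajectory $\vy$. Then
\begin{equation}\label{eq:chain}
\bS[\vy]=\sum_{j=1}^r\bK[\vy^{(j)}]+\frac\gamma2\sum_{j=1}^{r-1}\sum_{t\in O_j}\big(y^{(j)}_t+y^{(j+1)}_t\big)^2,
\end{equation}
where now $\bK[\vh]=h_0^2+\sum_{t\ge1}(h_t-\theta_th_{t-1})^2+\ell^{-2}|\vh|^2$.

\emph{Correlation between $O$ and $O'$.} Let $\bGam=\bK^{-1}+\gamma^{-1}\bI$, and define $\alpha<1$ by
\begin{equation}\label{eq:alpha}
1-\alpha=\min\frac{\bGam[\vp-\vp']}{\bGam[\vp]+\bGam[\vp']}.
\end{equation}
The minimum is over $\vp$ supported on $O$ and $\vp'$ supported on $O'$, not both zero. We estimate it using the indicator vectors of these sets.

Let $\vh$ vanish up to time $t_*-\nu-\tau$ and rise linearly over the next $\tau$ steps to the value $(1+1/\tau)^{-\nu}\le\tau/\ell$. Afterwards let $h_t=\theta_th_{t-1}$. Then $\vh$ equals one on $I$, $|\vh|^2\le\tau+2\tau+4\tau$, and $\bK[\vh]\le8\tau/\ell^2$. Hence
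\[
\bGam[\vp]\ge\frac{(\vp^\top\vh)^2}{\bK[\vh]}\ge\frac{q^2\sigma^2\ell^2}{8\tau},
\]
and the same holds for $\vp'$. The partial sums of $\vp-\vp'$ lie in $[0,\sigma]$, and at most $3q\sigma$ of them are non-zero. Since $\theta_t=1$ on $I$, summation by parts gives $((\vp-\vp')^\top\vv)^2\le3q\sigma^3\bK[\vv]$ for all $\vv$. Thus $\bGam[\vp-\vp']\le3q\sigma^3+4q\sigma^3$, and
\[
1-\alpha\le\frac{28\sigma\tau}{q\ell^2}\le\frac12 .
\]
Define $\rho\in(0,1)$ by $\rho+\rho^{-1}=2/\alpha$. Then $\frac12\log^2\rho\le\alpha^{-1}-1\le56\sigma\tau/(q\ell^2)$, so $\rho\ge e^{-u}$. Consequently
\begin{equation}\label{eq:rho}
\rho^{2j_*}\ge\eps^{4/3}>12\eps^2 .
\end{equation}

\emph{The solution.} Now let $(\vp,\vp')$ attain the minimum in \eqref{eq:alpha}, and write $\vp_j=\vp$ for odd $j$ and $\vp_j=\vp'$ for even $j$. Stationarity says that $\bGam\vp_{j+1}=\alpha\bGam\vp_j$ on $O_j$. For all integers $j$ put
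\[
\vf_j=(-\rho)^j\vp_j,\qquad\vy^{(j)}=\bK^{-1}(\vf_{j-1}+\vf_j).
\]
These vectors $\vy^{(j)}$ are non-zero because $O$ and $O'$ are disjoint. On $O_j$ we have
\[
\frac\gamma2\big(\vy^{(j)}+\vy^{(j+1)}\big)=\gamma(-\rho)^j\bK^{-1}(\vp_j-\alpha^{-1}\vp_{j+1})=-\vf_j .
\]
Let $\vy$ have coordinates $\vy^{(1)},\dots,\vy^{(r)}$, scaled so that $\bS[\vy]=1$. By \eqref{eq:chain}, coordinate $j$ of $\bS\vy$ vanishes for $1<j<r$. We take $\vb=\bL^{-\top}\bS\vy$, so that $\vx^*=\vy$. Define
\[
\mathcal F_j=\operatorname{span}\{\ve_1,\dots,\ve_j,\ \ve_{r+1-j},\dots,\ve_r\}.
\]
The models are multiples of the identity, so every $\vb_i$ lies in $\mathcal F_1$.

Let $E$ be the sum of those terms of \eqref{eq:chain} that involve only coordinates $1,\dots,2j_*$ of $\vy$. Since $\vy^{(j+2)}=\rho^2\vy^{(j)}$ and $j_*$ is even, the corresponding sums for coordinates $j_*+1,\dots,3j_*$ and $2j_*+1,\dots,4j_*$ are $\rho^{2j_*}E$ and $\rho^{4j_*}E$. The three sums cover every term, so $E\ge1/3$. If all $\vx_i$ lie in $\mathcal F_{j_*}$, then $\vx$ vanishes in the middle range of coordinates, and \eqref{eq:rho} gives $\bS[\vx-\vx^*]\ge\rho^{2j_*}/3>4\eps^2$. A span process as in the statement must therefore end with some $\mathcal K_i\not\subset\mathcal F_{j_*}$.

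\emph{Counting evaluations.} Every $\bP_t$ maps $\mathcal F_j$ into $\mathcal F_{j+1}$, and preserves $\mathcal F_j$ unless $t\in O_j$. Regard an evaluation as a step from the time of its input to the time of its output. We claim, for $1\le j\le j_*$, that whenever $\mathcal K_i\not\subset\mathcal F_j$ there is a walk ending at $i$ that visits $O_1,\dots,O_j$ in order, and whose steps are evaluations already made, in strictly increasing rounds.

We use induction on the rounds. Initially the hypothesis can hold only for $j=1$ and $i\in O_1$, and the walk of length zero suffices. Suppose that it first holds after an evaluation with input $\vv$. If $\vv\notin\mathcal F_j$, append this step to the walk for the input time. Otherwise $\bP_i$ has moved a multiple of $\vv$ out of $\mathcal F_j$, so $i\in O_j$. For $j=1$ take the walk of length zero. For $j\ge2$ we must have $\vv\notin\mathcal F_{j-1}$, and we append the step to the walk for $j-1$. This proves the claim.

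The walk for $j=j_*$ passes between $O$ and $O'$ at least $j_*-1$ times, and each passage takes at least $\sigma$ steps within $I$. The number of such steps is at least $\sigma j_*/2\ge\sigma\log(1/\eps)/(6u)$, which is the stated bound.
\end{proof}

\subsection{Depth and work}

\begin{proof}[Proof of Theorem~\textup{\ref{thm:main}(iii)}]
By assumption $N\ge2\nu+10\tau$. For the depth, take $t_*=\nu+\tau$ and $q=\lfloor\tau/\sigma\rfloor\ge\tau/(2\sigma)$. Propositions~\ref{prop:span} and~\ref{prop:chain} give $T\ge\ell\log(1/\eps)/(66\sqrt2)$.

For the work, take $q=1$ and $t_*=\nu+\tau+4\sigma g$ for $0\le g<G$, where
\[
G=\Big\lfloor\frac{N-\nu-\tau}{4\sigma}\Big\rfloor\ge\frac N{8\sigma}.
\]
The corresponding intervals $I$ are disjoint. The direct sum of these $G$ problems is a base problem with $\bS[\vx^*]=G$. Proposition~\ref{prop:span} gives a span process for it with at most $W$ evaluations and squared error at most $2\eps^2G$. At least $G/2$ of the summands therefore have squared error at most $4\eps^2$. The projection of the process onto a summand is a span process for that summand, with the same evaluations. Applying Proposition~\ref{prop:chain} on the disjoint intervals gives
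\[
W\ge\frac G2\cdot\frac\ell{66}\sqrt{\frac\sigma\tau}\,\log\frac1\eps\ge\frac{W_*}{1056}.\qedhere
\]
\end{proof}

\begin{remark}
The difficult problems have state dimension $8r^2(W+N+1)$, with $r\lesssim N\ell\log(1/\eps)$, and as many observations at each time. The dimension must be large relative to the budget, since $Ns$ evaluations in one round reveal the whole model.
\end{remark}

\begin{remark}
The depth bound also holds when the model and observation operators do not depend on time. Given a difficult problem, take the state space $\mathbb R^{(N+1)s}$, the model $\bI-\bL$ and the observation operator $\bH$, and place $\vb_i$ in block $i$ at time $i$. This problem lies in the same class and decouples, and its only part with non-zero data is the original problem. One product with the new model can be simulated by $N$ of the original evaluations in a single round.
\end{remark}

\section{Conclusions}\label{sec:conc}

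We have studied the worst-case number of tangent linear and adjoint products needed in the inner loop of weak-constraint 4D-Var, independently of the state dimension. For the classes of Definition~\ref{def:class}:
\begin{itemize}
\item When $\ell\ge56\sigma$ and the window is long enough, every algorithm needs order $N\ell/\sqrt{\sigma\tau}$ products and order $\ell$ rounds per digit. For non-expansive problems these orders are $N^{3/2}$ and $N$.
\item Cycled 3D-Var runs on overlapping windows give preconditioners, for the state and saddle point formulations, with Schur complement condition number $O(\ell^2/(\sigma k))$. With the Conjugate Gradient method, $k=\tau$ attains the work bound and $k=\sigma$ attains the depth bound.
\item A randomised multilevel method attains both bounds up to a subpolynomial factor. In the range of the lower bounds, this determines the best running time on any number of processors up to the same factor.
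\end{itemize}

These results are theoretical, and we have not tested the methods numerically. The multilevel method has large constants and is intended to establish what is possible. The preconditioner $\hS(k)$ is much simpler, although its 3D-Var solves, which are free in our cost model, would need to be approximated in practice. It remains open whether the factor $\Lambda$ can be removed, and whether a deterministic algorithm can approach both bounds at once.

\end{document}
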